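# STOCHASTIC CONVEX PROGRAMMING: KUHN–TUCKER CONDITIONS BY PROJECTION

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Rockafellar and Wets characterizing the saddle points of the Lagrangian of a two-stage stochastic program. The hypotheses are theirs: an arbitrary probability space, finite convex data, summable costs and constraint functions bounded in the random element. The summable multiplier for non-anticipativity is read off from the point of least norm of a convex set in $\mathscr L^2\times R$. The proof needs no duality theorem, subdifferential calculus or measurable selection, and it uses neither the Hahn–Banach nor the Radon–Nikodym theorem.

## 1. Introduction

We consider the two-stage program of Rockafellar–Wets (1975): choose $x_1\in R^{n_1}$ and $x_2\in\mathscr L^\infty_{n_2}$ to minimize

$$f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds)\tag{1}$$

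under the constraints

$$x_1\in C_1,\qquad f_{1i}(x_1)\le 0,\quad i=1,\dots,m_1,\tag{2}$$

and, almost surely (a.s.),

$$x_2(s)\in C_2,\qquad f_{2i}(s,x_1,x_2(s))\le0,\quad i=1,\dots,m_2.\tag{3}$$

The following assumptions hold throughout. The probability space $(S,\Sigma,\sigma)$ is arbitrary, and $\mathscr L^p_n$ stands for $\mathscr L^p(S,\Sigma,\sigma;R^n)$. Each $C_k$ is a non-empty closed convex subset of $R^{n_k}$. All the functions $f_{1i}$ and $f_{2i}(s,\cdot,\cdot)$, including those with $i=0$, are convex and everywhere finite. At each fixed point of $R^{n_1}\times R^{n_2}$, the cost $f_{20}$ is a summable function of $s$, and the other $f_{2i}$ are bounded measurable functions of $s$.

Put $X=R^{n_1}\times\mathscr L^\infty_{n_2}$ and $Y=R^{m_1}\times\mathscr L^1_{m_2}$, and let

$$X_0=\{x\in X\mid x_1\in C_1,\ x_2(s)\in C_2\text{ a.s.}\},\qquad Y_0=\{y\in Y\mid y_1\ge0,\ y_2(s)\ge0\text{ a.s.}\}.$$

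With

$$L_1(x_1,y_1)=f_{10}(x_1)+\sum_1^{m_1}y_{1i}f_{1i}(x_1),$$

$$L_2(s,x_1,x_2,y_2)=f_{20}(s,x_1,x_2)+\sum_1^{m_2}y_{2i}f_{2i}(s,x_1,x_2),$$

the *Lagrangian* is given on $X_0\times Y_0$ by

$$L(x,y)=L_1(x_1,y_1)+\int_S L_2(s,x_1,x_2(s),y_2(s))\,\sigma(ds).\tag{4}$$

It equals $+\infty$ when $x\notin X_0$, and $-\infty$ when $x\in X_0$ and $y\notin Y_0$. A *saddle point* is a pair $(\bar x,\bar y)$ such that

$$L(\bar x,y)\le L(\bar x,\bar y)\le L(x,\bar y)\qquad\text{for all }(x,y)\in X\times Y.\tag{5}$$

The main theorem of Rockafellar–Wets (1975) says that (5) is equivalent to the following conditions.

*Basic Kuhn–Tucker conditions*

(a) *$\bar x_1$ satisfies (2), $\bar y_1\ge0$, and $\bar y_{1i}f_{1i}(\bar x_1)=0$ for $i=1,\dots,m_1$;*

(b) *almost surely, $\bar x$ satisfies (3), $\bar y_2(s)\ge0$, and $\bar y_{2i}(s)f_{2i}(s,\bar x_1,\bar x_2(s))=0$ for $i=1,\dots,m_2$;*

*and, for some $\rho\in\mathscr L^1_{n_1}$,*

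(c) *$\bar x_1$ minimizes $L_1(x_1,\bar y_1)+x_1\cdot\int\rho\,d\sigma$ over $C_1$;*

(d) *almost surely, $(\bar x_1,\bar x_2(s))$ minimizes $L_2(s,x_1,x_2,\bar y_2(s))-x_1\cdot\rho(s)$ over $R^{n_1}\times C_2$.*

The difficulty is the existence of $\rho$. Rockafellar and Wets obtain a functional in the dual of $\mathscr L^\infty$ from Fenchel duality [Rockafellar (1966)]. They then identify it with a summable selection of subgradients by the theory of integral functionals [Rockafellar (1971)]. The more general multistage results of Rockafellar–Wets (1976) and Pennanen–Perkkiö (2018, 2022) also start from an abstract functional, whose singular part has to be removed.

Another route is to minimize out $x_2$ and interchange subdifferentiation with expectation; see Shapiro–Dentcheva–Ruszczyński (2009). One must then show that the recourse cost is measurable and summable and that minimization commutes with integration. The main difficulty passes to the interchange theorem, which goes back to Strassen (1965). Its recent proof by Dentcheva–Ruszczyński (2025), in a Banach space setting, uses a Hahn–Banach extension, the Radon–Nikodym theorem and a measurable selection.

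On both routes a linear functional is found first, and a second existence theorem turns it into a function of $s$. The proof below dispenses with the second step and makes the first one a projection. Convexity shows that the saving obtainable by replacing $x_1$ with $x_1+u(s)$ in the second stage is at most a constant times the $\mathscr L^2$-norm of $gu$, for an explicit weight $g\in\mathscr L^2$. A point of least norm then gives $\rho$ as a product of two square-summable functions. Conditions (c) and (d) follow by substitution.

Apart from elementary integration, the completeness of $\mathscr L^2$ and the continuity of finite convex functions on $R^n$, we use only the following fact [Luenberger (1969, section 3.12)].

*Projection theorem. If $K$ is a non-empty convex subset of a real Hilbert space, then the closure of $K$ has a point $p$ of least norm, and $\langle p,k\rangle\ge\|p\|^2$ for all $k\in K$.*

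Several ideas are borrowed. The perturbation of $x_1$ and the closing argument with a countable dense set come from Rockafellar–Wets (1975, sections 4 and 3). That a bound on the steepness of a perturbed problem yields multipliers is due to Gale (1967) and Rockafellar (1967). Finding a density through Hilbert space geometry is the idea of von Neumann's (1940) proof of the Radon–Nikodym theorem. Fitting the norm to the integrand is also a familiar device [Pennanen–Perkkiö (2022, section 2)]. Our contribution is to combine these into a one-step construction of $\rho$, which we have not seen elsewhere.

## 2. The Lagrangian

We first check that (4) is well defined. Fix $x\in X$ and an index $i$. The function $s\mapsto f_{2i}(s,x_1,x_2(s))$ is measurable, because $x_2$ is a pointwise limit of simple functions and $f=f_{2i}(s,x_1,\cdot)$ is continuous.

Take a cube centered at $0$ that contains $x_2(s)$ a.s., and let $M(s)$ be the largest value of $|f|$ at its center and vertices. For $z$ in the cube, convexity gives

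$$-3M(s)\le 2f(0)-f(-z)\le f(z)\le M(s).$$

Hence $f_{2i}(s,x_1,x_2(s))$ is summable if $i=0$ and essentially bounded otherwise. The integrand in (4) is therefore summable for every $(x,y)\in X\times Y$.

The maximization in $y$ is routine, and we treat it as Rockafellar and Wets do.

*Proposition. A pair $(\bar x,\bar y)\in X\times Y$ satisfies (5) if and only if it satisfies (a), (b) and*

$$L(x,\bar y)\ge L(\bar x,\bar y)\qquad\text{for all }x\in X_0.\tag{6}$$

*Proof.* Since $X_0$ is non-empty, the right inequality in (5) forces $\bar x\in X_0$. The left one, with $y=0$, then forces $\bar y\in Y_0$. These memberships are also part of (a) and (b), so we may assume them. The right inequality is now (6), and the left one says that $\bar y$ maximizes over $Y_0$ the linear form

$$\sum_1^{m_1}y_{1i}f_{1i}(\bar x_1)+\sum_1^{m_2}\int_S y_{2i}(s)f_{2i}(s,\bar x_1,\bar x_2(s))\,\sigma(ds).$$

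Under (a) and (b) this form is non-positive on $Y_0$ and zero at $\bar y$, so $\bar y$ is a maximizer.

Conversely, let $\bar y$ be a maximizer. Adding $1$ to $\bar y_{1i}$, or adding to $\bar y_{2i}$ the characteristic function of $\{s\mid f_{2i}(s,\bar x_1,\bar x_2(s))>0\}$, shows that $\bar x$ satisfies (2) and (3). The products in (a) and (b) are thus non-positive, and comparison with $y=0$ shows that they vanish, those in (b) almost surely. ∎

## 3. The Kuhn–Tucker conditions

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors of $R^{n_1}$. The norm and inner product of $\mathscr L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

*Theorem* [Rockafellar–Wets (1975)]. *Under the assumptions of section 1, the saddle points of $L$ are exactly the pairs $(\bar x,\bar y)\in X\times Y$ that satisfy the basic Kuhn–Tucker conditions.*

*Proof.* By the Proposition, it suffices to fix $(\bar x,\bar y)\in X_0\times Y_0$ and show that (6) holds if and only if some $\rho\in\mathscr L^1_{n_1}$ satisfies (c) and (d). Choose representatives with $\bar x_2(s)\in C_2$ and $\bar y_2(s)\ge0$ for every $s$, and set

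$$h_1(x_1)=L_1(x_1,\bar y_1)-L_1(\bar x_1,\bar y_1),$$

$$h_2(s,x_1,x_2)=L_2(s,x_1,x_2,\bar y_2(s))-L_2(s,\bar x_1,\bar x_2(s),\bar y_2(s)).$$

Condition (c) reads

$$h_1(x_1)\ge(\bar x_1-x_1)\cdot\int\rho\,d\sigma\qquad\text{for all }x_1\in C_1,\tag{7}$$

and (d) says that almost surely

$$h_2(s,a,c)\ge(a-\bar x_1)\cdot\rho(s)\qquad\text{for all }(a,c)\in R^{n_1}\times C_2.\tag{8}$$

Let $U$ be the space of measurable functions $u:S\to R^{n_1}$ with finitely many values. On $X_0\times U$ define

$$\Phi(x,u)=h_1(x_1)+\int_S h_2(s,x_1+u(s),x_2(s))\,\sigma(ds).$$

The integral is finite by section 2, applied to each value of $u$. The function $\Phi$ is convex, $\Phi(\bar x,0)=0$, and (6) means that $\Phi(x,0)\ge0$ on $X_0$. Both implications pass through the inequality

$$\Phi(x,u)\ge\int\rho\cdot u\,d\sigma\qquad\text{for all }(x,u)\in X_0\times U.\tag{9}$$

If (7) and (8) hold, integrate (8) at $(a,c)=(x_1+u(s),x_2(s))$ and add (7). This gives (9), and $u=0$ gives (6).

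Now assume (6). We proceed in three steps.

*Step 1: a lower bound for $\Phi$.* Define $g\ge0$ by

$$g(s)^2=\sum_{j=1}^{n_1}\Big(|h_2(s,\bar x_1+e_j,\bar x_2(s))|+|h_2(s,\bar x_1-e_j,\bar x_2(s))|\Big).\tag{10}$$

Each term is summable, so $g\in\mathscr L^2$. If $z\in R^{n_1}$ and $\sum_j|z_j|\le1$, then $\bar x_1+z$ is a convex combination of the points $\bar x_1+(\operatorname{sgn}z_j)e_j$, with weights $|z_j|$, and of $\bar x_1$. Since $h_2(s,\bar x_1,\bar x_2(s))=0$, it follows that

$$h_2(s,\bar x_1+z,\bar x_2(s))\le g(s)^2|z|.$$

Given $(x,u)\in X_0\times U$, take $t>0$ so small that this applies to every value of $-tu$. By the Cauchy–Schwarz inequality,

$$\Phi(\bar x,-tu)\le t\int g^2|u|\,d\sigma\le t\,\|g\|\,\|gu\|.$$

Averaging $(x,u)$ and $(\bar x,-tu)$ in the proportion $t:1$ cancels the perturbation. Thus (6) and convexity give

$$0\le(1+t)\,\Phi\Big(\frac{tx+\bar x}{1+t},\,0\Big)\le t\,\Phi(x,u)+\Phi(\bar x,-tu),$$

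and therefore

$$\Phi(x,u)\ge-\|g\|\,\|gu\|.\tag{11}$$

*Step 2: projection.* In the Hilbert space $\mathscr L^2_{n_1}\times R$, let

$$K=\{(0,1)+t\,(gu,\alpha)\mid t>0,\ (x,u)\in X_0\times U,\ \alpha\ge\Phi(x,u)\}.$$

The pairs $(gu,\alpha)$ form a linear image of the epigraph of $\Phi$, and the positive multiples of a convex set form a convex cone. So $K$ is convex. Let $(w,\beta)$ be the point of least norm in its closure.

By (11), every $(v,\lambda)\in K$ satisfies $\lambda+\|g\|\,\|v\|\ge1$. This persists on the closure, so $(w,\beta)\ne(0,0)$. The projection theorem now yields

$$t\,\langle w,gu\rangle+\beta\,(1+t\,\Phi(x,u))\ \ge\ \|w\|^2+\beta^2\ >\ 0\tag{12}$$

for all $t>0$ and $(x,u)\in X_0\times U$. Taking $(x,u)=(\bar x,0)$ shows that $\beta>0$. Dividing (12) by $\beta t$ and letting $t\to\infty$, we obtain (9) with

$$\rho=-gw/\beta.\tag{13}$$

This function is summable because $g$ and $w$ are square-summable.

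*Step 3: substitution.* In (9) take $x=(x_1,\bar x_2)$ and the constant function $u=\bar x_1-x_1$. The result is (7).

Next fix $(a,c)\in R^{n_1}\times C_2$, and let $A$ be the measurable set on which $h_2(s,a,c)<(a-\bar x_1)\cdot\rho(s)$. In (9) take $x_1=\bar x_1$, and let $(u(s),x_2(s))$ equal $(a-\bar x_1,c)$ on $A$ and $(0,\bar x_2(s))$ elsewhere. Then

$$\int_A\big[h_2(s,a,c)-(a-\bar x_1)\cdot\rho(s)\big]\,\sigma(ds)\ge0,$$

so $\sigma(A)=0$. Outside a single null set, the inequality in (8) therefore holds for all $(a,c)$ in a countable dense subset of $R^{n_1}\times C_2$. By the continuity of $h_2(s,\cdot,\cdot)$ it holds on all of $R^{n_1}\times C_2$. This is (8). ∎

## 4. Equilibrium prices

Inequality (9) expresses the economic meaning that Rockafellar and Wets give to $\rho$. If the first decision may be corrected by $u(s)$ once $s$ is known, at a charge $-\rho(s)\cdot u(s)$, then no correction lowers the expected cost, the constraints being priced at $\bar y$.

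These prices need not be square-summable, which explains the weight $g$. For example, let $C_1=R$, $C_2=\{0\}$ and $f_{20}(s,x_1,x_2)=\xi(s)x_1$, where $\xi$ is any summable function of mean zero, and let all the other functions vanish. Then $(0,0)$ is a saddle point, and (d) forces $\rho=\xi$.

When there are several price systems, the projection selects the smallest in a weighted sense.

*Corollary. Under the assumptions of section 1, let $(\bar x,\bar y)$ be a saddle point and let $g$ be given by (10). Every $\rho\in\mathscr L^1_{n_1}$ satisfying (c) and (d) has $|\rho|\le g^2$ a.s. Among these functions, (13) minimizes $\int_{\{g>0\}}|\rho|^2g^{-2}\,d\sigma$.*

*Proof.* Taking $(a,c)=(\bar x_1\pm e_j,\bar x_2(s))$ in (8) gives $\sum_j|\rho_j|\le g^2$ a.s. Hence $\rho=-gr$, where $r\in\mathscr L^2_{n_1}$ vanishes on $\{g=0\}$, and the integral in question is $\|r\|^2$.

By (9), we have $\langle r,v\rangle+\lambda\ge1$ for all $(v,\lambda)\in K$, and so also for $(w,\beta)$. Put $\delta=\|w\|^2+\beta^2$. The Cauchy–Schwarz inequality gives $1\le\delta(1+\|r\|^2)$, while (12) at $(\bar x,0)$ gives $\delta\le\beta$. Therefore

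$$1+\|w/\beta\|^2=\delta/\beta^2\le1/\delta\le1+\|r\|^2.$$

For the function (13) the integral is at most $\|w/\beta\|^2$, which proves the claim. ∎
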